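# How Large Can the Barrier Update Be in the Full-Newton-Step Infeasible Interior-Point Method for Linear Complementarity Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the full-Newton-step infeasible interior-point method for a monotone Linear Complementarity Problem (*LCP*) of dimension $n$, started at the corner of a box that contains a solution. We ask for the largest fixed barrier update $\theta$ that keeps the iterates positive on every such problem. Without centering steps, every $\theta\le 3/(2n+14\sqrt{n+2}+66)$ has this property, while for large $n$ no $\theta\ge 5/(2n)$ has it. If the iterate is returned exactly to the central path after each step, the threshold is $(c_0+o(1))/n$, where $c_0=3.6107\ldots$ is an explicit algebraic number. Hence, for large $n$, exact centering enlarges the worst-case update by a factor between 1.44 and 2.41. The convergence proof uses a neighborhood of the central path whose width depends on how far the iterate has left the starting box.

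**Key words:** linear complementarity problems, infeasible interior-point method, full-Newton-step, barrier update, worst-case analysis

## 1. Introduction

The subject of this paper is the monotone *LCP*

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1}$$

where $M\in\mathbb R^{n\times n}$ is positive semidefinite, not necessarily symmetric, and operations on vectors are taken component-wise. This class contains the optimality conditions of linear programming (*LP*) and of convex quadratic programming. A standard reference on Interior-Point Methods (*IPMs*) for (1) is [3].

Infeasible *IPMs* with full Newton steps were introduced by Roos [7] for *LP*. They multiply the barrier parameter and the residual by a fixed factor $1-\theta$ in every iteration, so their iteration count is proportional to $1/\theta$. Roos conjectured a bound that would have allowed $\theta$ of order $1/\sqrt n$, and Gu and Roos [2] disproved that bound. Much subsequent work has concerned the constant in $\theta=c/n$.

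For (1), the method of [4] uses $\theta=1/(12n)$ and up to two centering steps per iteration. For *LP*, Roos [8] removed the centering steps and obtained $\theta=1/(8n)$. Lešaja and Ozen [5] removed them for (1) and stated the much larger value $\theta=1/(39+n)$.

The argument in [5] does not establish that value. It requires the upper bound for $\omega(v)$ in [5, (22)] to be less than $1-\theta$. That bound is at least $81\theta^2n^2$, which exceeds 1 for $n\ge5$. Nevertheless, the claim and the comparison of the two versions in [5] suggest a natural question. How large can $\theta$ really be, and how much is lost when the centering steps are dropped? We prove the following under the usual assumption that the starting box contains a solution.

- Without centering, every $\theta\le3/(2n+14\sqrt{n+2}+66)$ keeps the iterates positive. This value is at least $1/(39+n)$ for every $n$. It is asymptotically $3/2$ times the value stated in [5] and 12 times the value in [8].
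- For large $n$, every $\theta\ge5/(2n)$ fails on some problem with a symmetric matrix of rank one.
- With exact centering, the threshold is $(c_0+o(1))/n$, where

$$c_0=\min_{\sigma>0}\chi(\sigma)=3.6107\ldots,\qquad \chi(\sigma)=(1+\sigma^2)(1+1/\sigma).$$

The first result cannot be obtained in the customary way, by showing that a fixed neighborhood $\delta\le\tau$ is mapped into itself. For large $n$, that already fails at $\theta=1.27/n$.

Comparing an iterate with a convex combination of the starting point and a solution is a standard device [6, 7]. The new observation here is that a long step needs one variable far above its starting value and another far below its value at the solution, and that these two effects share one budget. Our examples push the central path toward the boundary by repeating a constraint many times, an idea used for feasible *IPMs* in [1].

Section 2 describes the algorithm. Sections 3 and 4 contain its analysis and complexity. The worst-case examples and the threshold for exact centering are in Section 5, and Section 6 concludes.

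## 2. Algorithm

We assume that (1) has a solution $(x^*,s^*)$ with

$$\|x^*\|_\infty\le\gamma_p,\qquad \|s^*\|_\infty\le\gamma_d, \tag{2}$$

where $\gamma_p,\gamma_d>0$. Let $e$ be the vector of ones, and put $x^0=\gamma_pe$, $s^0=\gamma_de$, $\mu^0=\gamma_p\gamma_d$ and $r^0=s^0-Mx^0-q$. For $0<\nu\le1$ we write $\mu=\nu\mu^0$. A point is *strictly feasible for* $LCP_\nu$ if

$$s-Mx-q=\nu r^0,\qquad x>0,\ s>0.$$

One such point is $(\bar x,\bar s)=(1-\nu)(x^*,s^*)+\nu(x^0,s^0)$. The existence theorem for weighted centers of strictly feasible monotone problems [3] therefore gives the following.

**Lemma 1.** *For every vector $y>0$, $LCP_\nu$ has exactly one strictly feasible point with $xs=\mu y$.*

For $y=e$ this point is the *$\mu$-center*. The usual proximity measure is $\delta=\frac12\|y^{1/2}-y^{-1/2}\|$. The search direction of [5] solves

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu e-xs. \tag{3}$$

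This system is nonsingular when $x,s>0$. By the implicit function theorem, the point in Lemma 1 thus depends continuously on the data.

> **Input:** accuracy $\epsilon>0$, update $\theta\in(0,1)$, $(x,s)=(x^0,s^0)$, $\mu=\mu^0$, $\nu=1$.
>
> **while** $\max(x^Ts,\|s-Mx-q\|)\ge\epsilon$ **do**
>
> 1. Solve (3) and replace $(x,s)$ by $(x+\Delta x,s+\Delta s)$.
> 2. Multiply $\mu$ and $\nu$ by $1-\theta$.

We call this method the *Algorithm*. The *Centered Algorithm* takes the same step and, if the result is positive, replaces it by the exact $\mu$-center of the new perturbed problem. It is an idealization of the versions with centering steps.

We call $\theta$ *admissible in dimension $n$* for either method if all steps produce positive points, for every monotone problem of that dimension, every choice of $\gamma_p,\gamma_d$ satisfying (2), and every accuracy.

## 3. Analysis of the *Algorithm*

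After dividing $x$ by $\gamma_p$ and $s$ by $\gamma_d$, we may assume $x^0=s^0=e$ and $\mu=\nu$. We write $t_\pm=\max(\pm t,0)$ and $\theta'=\theta/(1-\theta)$. A superscript $+$ denotes the value after the step. At a strictly feasible point, let

$$y=\frac{xs}{\nu},\quad d=e-y,\quad D=\sum_i(d_i)_+,\quad P=\sum_i(d_i)_-,\quad N=\sqrt{D^2+P^2}.$$

We use $N$ to measure proximity. Note that $\|d\|\le N$ and $y_i\ge1-N$.

Put $v=\sqrt{y/(1-\theta)}$ and $h=(v^{-1}-v)/2$. By (3), there is a vector $u$ with

$$v\,\Delta x/x=h+u,\qquad v\,\Delta s/s=h-u.$$

Let $U=\|u\|$, $H=\|h\|^2$ and $E=U^2-H$. Since $x^+s^+=(1-\theta)\nu e+\Delta x\Delta s$, we have

$$d^+=u^2-h^2,\qquad N^+\le\sqrt{U^4+H^2},\qquad \Delta x^T\Delta s=-(1-\theta)\nu E. \tag{4}$$

Moreover, $x^+/x+s^+/s=e+v^{-2}>0$. Hence the new point is positive exactly when $d^+<e$, and in particular when $\|u\|_\infty<1$. Direct expansion also gives

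$$4h_i^2=(1-\theta)d_i^2/y_i+\theta\theta'-(\theta+\theta')d_i. \tag{5}$$

Write $z=(x,s)\in\mathbb R^{2n}$, let $j'$ be the index complementary to $j$, and let $f_j=\Delta z_j/z_j$. For a vector in $\mathbb R^n$, the subscript $j$ refers to the pair $\{j,j'\}$. By (3),

$$d_j^+=v_j^2f_j(1+f_j)-f_j. \tag{6}$$

The central quantities of the analysis are

$$w_j=(1-z^*_{j'})z_j,\quad \hat w_j=\frac{z^*_{j'}z_j}{\nu},\quad A=\theta'\sum_{j=1}^{2n}(w_j-1)_+,\quad B=\theta'\sum_{j=1}^{2n}(\hat w_j-y_j)_+ .$$

Thus $A$ detects variables outside the starting box. Since $\hat w_j=y_jz^*_{j'}/z_{j'}$, the quantity $B$ detects variables below their values at the solution.

**Lemma 2.** *Let $\theta\le1/2$ and $N\le2/3$. Put $\omega_0=\theta'(\sqrt{n+2}+2+n\theta)$ and $\xi=E-\max(1,U)\,\omega_0$. Then the following hold.*

*(i) $A+B\le\theta'(n+2/3)$.*

*(ii) $A^+\ge A+\xi$.*

*(iii) If $\xi>0$, then $A,B>0$, and there are indices $i,j$ in different complementary pairs with $f_i\ge\xi/A$ and $f_j\le-\xi/B$.*

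**Proof.** Let $W_i=(\bar x_is_i+\bar s_ix_i)/\nu$. This is the sum of the four weights $w,\hat w$ belonging to the pair $i$. Let

$$\zeta_i=\bar x_i\bar s_i/\nu=(1-\nu)(x_i^*+s_i^*)+\nu\le1.$$

Monotonicity gives $(x-\bar x)^T(s-\bar s)\ge0$, that is, $\sum_i(W_i-\zeta_i)\le\sum_iy_i$. Also $W_i\ge2\sqrt{\zeta_iy_i}\ge\min(\zeta_i,y_i)$. The contribution of the pair $i$ to $(A+B)/\theta'$ is therefore at most

$$\big(W_i-\min(1,y_i)\big)_+\le W_i-\min(\zeta_i,y_i)\le W_i-\zeta_i+(d_i)_+ .$$

The sum of these contributions is at most $\sum_iy_i+D=n+P$. This proves (i).

Each of the vectors $\Delta z+\theta\nu(e-z^*)$ and $\Delta z+\theta(z-z^*)$ has the form $(a,Ma)$, so its two halves have a nonnegative inner product. Expanding these products with (3) and (4) gives, respectively,

$$E\le\theta'\sum_jw_jf_j+n\theta\theta',\qquad E\le\theta\sum_id_i-\theta'\sum_j\hat w_j(f_j+\theta). \tag{7}$$

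The two relative changes in the pair $i$ are $(d_i-\theta)/(2y_i)\pm u_i/v_i$. We have $\sum_i(d_i)_+/y_i\le2$ and $\sum_iv_i^{-2}\le n+\sum_id_i/y_i\le n+2$. Hence

$$\sum_j(f_j)_+\le\sum_i\Big(\frac{|u_i|}{v_i}+\frac{(d_i)_+}{y_i}\Big)\le U\sqrt{n+2}+2 .$$

Writing $w_j=(w_j-1)_++\min(w_j,1)$ shows that

$$w_jf_j\le(w_j^+-1)_+-(w_j-1)_++(f_j)_+,\qquad w_jf_j\le(w_j-1)_+f_j+(f_j)_+ .$$

The first inequality in (7) now yields (ii), and also

$$\xi\le\theta'\sum_j(w_j-1)_+f_j. \tag{8}$$

Similarly, the two values of $y_j(f_j+\theta)$ in the pair $i$ are $\frac12((1-2\theta)d_i+\theta)\pm\sqrt{(1-\theta)y_i}\,u_i$. Therefore $\sum_jy_j(f_j+\theta)_-\le P+U\sqrt{n+2/3}$. Furthermore,

$$-\hat w_j(f_j+\theta)\le-(\hat w_j-y_j)_+f_j+y_j(f_j+\theta)_- .$$

Since $D+P<1$, the second inequality in (7) gives

$$\xi\le-\theta'\sum_j(\hat w_j-y_j)_+f_j. \tag{9}$$

If $\xi>0$, then (8) and (9) give $A,B>0$, an index $i$ with $w_i>1$ and $f_i\ge\xi/A$, and an index $j$ with $\hat w_j>y_j$ and $f_j\le-\xi/B$. The signs show that $j\ne i$. The inequality $w_i\hat w_{i'}\le y_i$ shows that $j\ne i'$. ∎

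For the rest of this section, assume

$$0<\theta\le\theta_n:=\frac{3}{2n+14\sqrt{n+2}+66},$$

and put $\omega=\theta'(\sqrt{n+2}+4.4)$. Then

$$n\theta\le\tfrac32,\qquad \omega\ge6\theta',\qquad \omega_0\le\omega-0.9\,\theta',\qquad \theta'(n+\tfrac23)+7\omega\le\tfrac32 . \tag{10}$$

We will show that the *Algorithm* preserves the condition

$$N\le\min\{G,\tfrac23\},\qquad\text{where } G=\tfrac12A+\tfrac43\omega . \tag{11}$$

Assume (11). By Lemma 2(i) and (10), we may increase $B$ until $A+B+7\omega=3/2$. Lemma 2(iii) remains valid after this increase. Define the increasing convex function

$$\psi=\psi(G)=\begin{cases}G^2/(4-4G),&0\le G\le1/2,\\ (5G-2)/4,&G\ge1/2.\end{cases}$$

On $[1/2,2/3]$ the second expression is the chord of the first, so (11) implies $N^2/(4-4N)\le\psi$. By (5) and (10), every set $I$ of pairs satisfies

$$\|h_I\|^2\le\frac{\|d_I\|^2}{4(1-N)}+\frac34\theta'. \tag{12}$$

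Consequently,

$$H\le\psi+\omega/8,\qquad U^2\le\xi+\psi+\max(1,U)\,\omega. \tag{13}$$

We next identify a range of $\xi$ in which (11) is preserved. Put

$$\bar\xi=\min\Big\{\frac{5A}6,\ \frac{3(A+B)}8,\ \frac{5B}6\Big\},\qquad F(\xi)=\sqrt{(\xi+\psi+\omega)^2+(\psi+\omega/8)^2}.$$

**Lemma 3.** *Let $A,B,\omega\ge0$ and $A+B+7\omega=3/2$. If $-\psi-\omega\le\xi\le\bar\xi$, then $F(\xi)\le\min\{G+\xi/2,\ 2/3\}$.*

**Proof.** The function $F$ is convex and increasing on this interval. It suffices to check the first bound at both endpoints and the second at $\bar\xi$.

At the left endpoint, the first bound reads $\frac32\psi+\frac58\omega\le G$. This is a convex condition on the triangle of points $(A,B,\omega)$, and it holds at the three vertices.

The lines $A/(A+B)=9/20$ and $A/(A+B)=11/20$ cut the triangle into three smaller triangles, on each of which $\bar\xi$ is linear. On each of them $F(\bar\xi)$ is convex, being the Euclidean norm of two nonnegative convex functions. Table 1 verifies both bounds at all five vertices. ∎

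| $(A,B,\omega)$ | $G$ | $\psi$ | $\bar\xi$ | $F(\bar\xi)$ | $G+\bar\xi/2$ |
|---|---|---|---|---|---|
| $(0,0,3/14)$ | $2/7$ | $1/35$ | $0$ | $<0.250$ | $>0.285$ |
| $(0,3/2,0)$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $(27/40,33/40,0)$ | $0.3375$ | $<0.0430$ | $9/16$ | $<0.608$ | $>0.618$ |
| $(33/40,27/40,0)$ | $0.4125$ | $<0.0725$ | $9/16$ | $<0.640$ | $>0.693$ |
| $(3/2,0,0)$ | $3/4$ | $7/16$ | $0$ | $<0.619$ | $0.75$ |

Table 1: *Values at the vertices*

**Lemma 4.** *If (11) holds, then $\xi\le\bar\xi$ and $U\le1$.*

**Proof.** Lemma 3 gives $\bar\xi+\psi+\omega\le2/3$. If $U>1$, then (13) gives $\xi\ge U(1-\psi-\omega)>U\bar\xi$. It therefore suffices to exclude $\xi>\bar\xi$.

Suppose $\xi>\bar\xi$. Then $A,B,\bar\xi>0$, and $\lambda=\xi/\bar\xi$ satisfies $\lambda>1$ and $\lambda\ge U$. Put

$$t=A/(A+B),\qquad a=\bar\xi/A,\qquad b=\bar\xi/B.$$

Lemma 2(iii) supplies indices with $f_i\ge\lambda a$ and $f_j\le-\lambda b$.

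*Case 1: $t\ge11/20$.* Here $b=5/6$, and

$$|u_j|=v_j\big(|f_j|-\tfrac12\big)+\frac1{2v_j}\ge\sqrt{2|f_j|-1}.$$

Thus $U^2\ge5\lambda/3-1>2\lambda/3$. But (13) gives $U^2\le\lambda(\bar\xi+\psi+\omega)\le2\lambda/3$, a contradiction.

*Case 2: $t<11/20$.* Here $15/22\le a\le5/6$, $b\le5/6$ and $G\le0.4125$. We bound $E=\sum_ld_l^+$ from below.

The function $\phi(f)=y_if(1+f)-f$ is convex, vanishes at 0, and increases for $f\ge a$. By (6),

$$d_i^+\ge\phi(f_i)\ge\lambda\phi(a)=\lambda\big(a^2-d_ia(1+a)\big).$$

With $g=|f_j|$, formula (6) reads $d_j^+=v_j^2g^2+(1-v_j^2)g$. If $v_j\le1$, this is at least $\lambda b^2$. If $v_j>1$, it is at least $g^2-(v_j^2-1)/4$, and $v_j^2-1\le|d_j|+\frac32\theta'$. In both cases,

$$d_j^+\ge\lambda\big(b^2-\tfrac14|d_j|-\tfrac38\theta'\big).$$

By (4) and (12), the set $I$ of remaining pairs contributes at least $-\frac14\|d_I\|-\frac34\theta'$.

On the other hand, $E\le\lambda(\bar\xi+\omega_0)$, and $\omega_0+\frac98\theta'\le1.04\,\omega$ by (10). Dividing by $\lambda$ and applying the Cauchy–Schwarz inequality to $(d_i,|d_j|,\|d_I\|)$, we obtain

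$$a^2+b^2\le G\sqrt{a^2(1+a)^2+1/8}+\bar\xi+1.04\,\omega. \tag{14}$$

For fixed $t$, the numbers $a,b$ are fixed, and the right side is affine in $\omega\in[0,3/14]$. It suffices to show that (14) fails at both endpoints. The square root is always less than $1.569$.

- If $\omega=3/14$, the right side is less than $0.672$, while $a^2+b^2\ge25/36$.
- If $\omega=0$ and $t\le9/20$, then $G=3t/4$ and $\bar\xi=5t/4$, so the right side is less than $2.43\,t$. The left side equals $\frac{25}{36}\,t\,\chi(t/(1-t))>2.5\,t$.
- If $\omega=0$ and $t>9/20$, then $Ga=9/32$, $\bar\xi=9/16$ and $a(1+a)>1$. The right side is at most $\frac9{32}(1+a)+\frac G{16}+\frac9{16}<1.11$. The left side equals $\frac9{64}(t^{-2}+(1-t)^{-2})\ge9/8$.

Thus (14) is false, which completes the proof. ∎

**Theorem 3.1.** *Every $\theta\le\theta_n$ is admissible for the Algorithm in dimension $n$. All iterates satisfy (11), and hence $\delta\le1/\sqrt3$.*

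**Proof.** Initially $N=0$. Suppose that a positive iterate satisfies (11). By Lemma 4, (13) and Lemma 3,

$$0\le U^2\le\xi+\psi+\omega\le2/3 .$$

The next iterate is therefore positive. By (4), (13), Lemma 3 and Lemma 2(ii),

$$N^+\le F(\xi)\le\min\{G+\xi/2,\ 2/3\}\le\min\{G^+,\ 2/3\}.$$

Finally, $\delta^2=\sum_id_i^2/(4y_i)\le N^2/(4-4N)\le1/3$. ∎

## 4. Complexity analysis

We return to the original scaling.

**Theorem 4.1.** *Assume (2), and let $\theta\le\theta_n$ and $\epsilon<R:=\max\{(n+1)\mu^0,\|r^0\|\}$. The Algorithm stops at a positive point after at most $\lceil\theta^{-1}\log(R/\epsilon)\rceil$ iterations. For $\theta=\theta_n$, this bound is*

$$\Big\lceil\Big(\frac23n+\frac{14}3\sqrt{n+2}+22\Big)\log\frac R\epsilon\Big\rceil .$$

**Proof.** By Theorem 3.1, $x^Ts\le(n+2/3)\mu$. After $k\ge1$ iterations, both $x^Ts$ and the norm of the residual are thus at most $(1-\theta)^kR<R\exp(-k\theta)$. ∎

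**Corollary 4.2.** *Under (2) alone, the Algorithm converges with $\theta=1/(39+n)$ for every $n$.*

**Proof.** The inequality $1/(39+n)\le\theta_n$ is equivalent to $(\sqrt{n+2}-7)^2\ge0$. ∎

The update proposed in [5] is therefore valid, even without the additional bounds on $Me$ and $q$ assumed there. We do not claim the proximity bound $\delta\le1/5$ stated with it.

## 5. Worst-case examples

For an integer $m\ge2$ and a parameter $0\le\kappa\le1/m$, consider the problem of dimension $m+2$ given by

$$M=gg^T,\qquad g=(\kappa-m,\,-\kappa,\,1,\dots,1)^T,\qquad q=(1,0,\dots,0)^T. \tag{15}$$

It has the solution $(0,q)$, and $Me=0$. We take $\gamma_p=\gamma_d=1$, so the additional assumptions of [5] hold as well.

We call a point *symmetric* if its last $m$ pairs coincide. By uniqueness, all iterates and centers are symmetric. With $\eta=g^Tx$, feasibility of a symmetric point means

$$s_1=1-(m-\kappa)\eta,\qquad s_2=\nu-\kappa\eta,\qquad s_3=\nu+\eta. \tag{16}$$

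The $m$ copies of the third constraint push $\eta$ against the smaller of its two upper bounds, and the path turns sharply where these bounds cross. We measure progress through the turn by $T=\kappa x_2/(mx_3)$. For a constant $c>0$, put

$$\sigma=\frac T{1-T},\qquad \alpha=\frac{cT+d_2-\sigma d_1}{y_2+\sigma^2y_1},\qquad b=\sigma\alpha,$$

where $y_i=1-d_i$. Consider the map

$$T^+=T(1+\alpha),\qquad d_1^+=b^2+d_1b(1-b),\qquad d_2^+=cT\alpha-d_1^+ . \tag{17}$$

**Lemma 5.** *Let $m\to\infty$ and $\theta m\to c$. Consider symmetric strictly feasible points of (15) with $\frac12m^{-5/2}\le\nu\le1$, $T\le1/2$, $|d_3|\le1/m$, and $y_1,y_2$ in a fixed compact subset of $(0,\infty)$.*

*(i) Uniformly over these points, the step (3) satisfies (17) up to $o(1)$, and $d_3^+=O(m^{-2})$.*

*(ii) For large $m$, no such point has $\kappa=1/m$ and $\nu\le m^{-5/2}$.*

**Proof.** By (16), both $|\eta|$ and $s_3$ are at most $\nu+2/m$. Since $1/x_3=s_3/(\nu y_3)$, both $\eta/(mx_3)$ and $\nu/(mx_3)^2$ are $O(m^{-1/2})$. Hence

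$$S:=\frac{(m-\kappa)x_1}{mx_3}=1-T-\frac{\eta}{mx_3}=1-T+o(1).$$

Equations (16) give $s_2+\kappa s_3=(1+\kappa)\nu$ and $s_1+(m-\kappa)s_3=1+(m-\kappa)\nu$. Multiplying these by $x_2/\nu$ and $x_3$, respectively, we obtain

$$x_2=\frac{y_2+mTy_3}{1+\kappa},\qquad x_3=\frac{(m-\kappa)\nu}{1+(m-\kappa)\nu}\Big(y_3+\frac{y_1}{mS}\Big).$$

Thus $\theta x_2=cT+o(1)$ and $x_3=O(\min\{1,m\nu\})$. If $\kappa=1/m$, then $s_3<(m+1)\nu$, so $x_3>y_3/(m+1)$. This proves (ii).

Let $\alpha_i=\Delta x_i/x_i$ and $\rho=mx_3\,g^T\Delta x/\nu$. System (3) becomes

$$\begin{aligned}
y_1\alpha_1&=d_1-\theta+S\rho, & y_2\alpha_2&=d_2-\theta+\theta x_2+T\rho,\\
y_3\alpha_3&=d_3-\theta+\theta x_3-\rho/m, & \alpha_3&=S\alpha_1+T\alpha_2+\rho\nu/(mx_3)^2 .
\end{aligned}$$

Eliminating the $\alpha_i$ leaves an equation for $\rho$ with coefficient at least $S^2/y_1$ and bounded right side. So $\rho=O(1)$. It follows that $\alpha_3$ and $\Delta s_3/s_3$ are $O(1/m)$, and $d_3^+=O(m^{-2})$.

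The last equation now gives $\alpha_1=-\sigma\alpha_2+o(1)$, and the first two give $\alpha_2=\alpha+o(1)$. Finally, $T^+=T(1+\alpha_2)/(1+\alpha_3)$, and (6) gives $d_i^+=\alpha_i(y_i\alpha_i-d_i)+o(1)$. These relations yield (17). ∎

Let $K$ be the first index with $\nu_K=(1-\theta)^K\le m^{-5/2}$. For $\theta\le1/2$, the condition on $\nu$ in Lemma 5 holds at all iterations $k\le K$. The next lemma extends failure at one scale to all larger updates.

**Lemma 6.** *Fix $c>0$ and one of the two methods. Suppose that, for every sufficiently small $\theta$, the method loses positivity on some problem (15) with $m=\lfloor c/\theta\rfloor-2$. Then, for large $n$, no $\theta\in[c/n,1)$ is admissible in dimension $n$.*

**Proof.** Let the hypothesis hold for $\theta\le\theta_0$. If $c/n\le\theta\le\theta_0$, then $m+2\le n$, and we pad $M$ and $q$ with zeros. The added coordinates do not affect the others.

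For $\theta>\theta_0$, fix an integer $k>16/\theta_0^2$. With blocks of sizes $1,k,k$, take

$$g=\Big(1,\ -\frac{e}{\sqrt k},\ \frac{\sqrt k-1}{k}\,e\Big),\qquad M=gg^T,\qquad q=(0,e,0),$$

and pad again. Here $Me=0$, $\|g\|^2\le3$, and $(0,q)$ is a solution. The first step satisfies $(I+M)\Delta x=-\theta q$, so $\Delta x_1=-\theta\sqrt k/(1+\|g\|^2)<-1$. ∎

**Theorem 5.1.** *For all sufficiently large $n$, no $\theta\ge5/(2n)$ is admissible for the Algorithm. Failure occurs for a symmetric matrix of rank one.*

**Proof.** We verify the hypothesis of Lemma 6 with $c=5/2$. If it is false, there is a sequence $\theta\to0$ along which all iterates are positive for every $\kappa\in[0,1/m]$. The iterates then depend continuously on $\kappa$.

*Step 1: an invariant region.* Let $\mathcal R$ be the set

$$0\le T\le\tfrac12,\qquad |d_1|\le\tfrac15,\qquad |d_2|\le\tfrac32T+\tfrac1{100}.$$

Take a point of $\mathcal R$ whose image under (17) has $T^+\le1/2$. Since $\sigma\le2T$, the numerator of $\alpha$ lies between $0.6T-0.01$ and $4.4T+0.01$. If $\alpha>7/5$, then $T<5/24$, which gives $\alpha<0.927/0.677<7/5$. Hence $\alpha\le7/5$.

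If $\alpha<0$, then $T<1/60$ and $\alpha>-0.011$, so $|d_1^+|,|d_2^+|<0.004$.

If $\alpha\ge0$, then $b\le\alpha/(1+2\alpha)\le7/19$. Therefore $|d_1^+|\le b(1+4b)/5\le b/2$ and $d_1^+\ge(6b^2-b)/5\ge-1/120$. Using $b/2\le T\alpha\le\frac7{12}T^+$, we obtain

$$|d_1^+|\le b/2\le d_2^+\le\tfrac{35}{24}T^++\tfrac1{120}. \tag{18}$$

In both cases the image satisfies the bounds on $d_1,d_2$ strictly. By compactness, Lemma 5(i) and induction, the following holds for large $m$. Up to iteration $K$, the actual iterates lie in $\mathcal R$ and satisfy $|d_3|\le1/m$, as long as $T$ has not exceeded $1/2$.

*Step 2: the choice of $\kappa$.* The maximum of $T$ over the iterations $0,\dots,K$ is zero for $\kappa=0$. By Step 1 and Lemma 5(ii), it exceeds $1/2$ for $\kappa=1/m$. Choose $\kappa$ so that it equals $1/2$, and let it be attained at iteration $k$.

Initially $T=o(1)$, and each step gives $T^+\le\frac{12}5T+o(1)$. Hence $k\ge2$ for large $m$. Along a subsequence, the triples $(T,d_1,d_2)$ at iterations $k-2,k-1,k$ converge to points $Z'',Z',Z$ of $\mathcal R$. The map (17) sends $Z''$ to $Z'$ and $Z'$ to $Z$, and $T=1/2$ at $Z$. We mark quantities at these points by the corresponding primes.

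*Step 3: failure.* Since $T''\ge\frac12(\frac5{12})^2>\frac1{60}$, we have $\alpha''\ge0$. Hence (18) gives

$$|d_1'|\le b''/2\le d_2',\qquad b''=\frac{T'\alpha''}{1+\alpha''-T'}\le\frac{1.4\,T'}{2.4-T'}. \tag{19}$$

We claim that $\alpha'\ge5/8$. Otherwise $T'=1/(2+2\alpha')>4/13$, so $\sigma'\in[4/9,1]$, and $\chi(\sigma')\le4$ by convexity. The numerator of $\alpha'$ minus $5/8$ times its denominator is then

$$\tfrac58T'\big(4-\chi(\sigma')\big)+\tfrac{13}8d_2'-\sigma'\big(1-\tfrac58\sigma'\big)d_1'\ge0,$$

a contradiction.

It follows that $T'\le4/13$, and (19) gives $|d_1'|<0.103$. Also $b'=\alpha'/(1+2\alpha')\in[5/18,1/2)$. The function $5b/(4-4b)-b^2$ increases on this interval. Therefore, at $Z$,

$$d_2=\frac{5b'}{4(1-b')}-b'^2-d_1'b'(1-b')\ge\frac{25}{52}-\frac{25}{324}-0.026>\frac38 .$$

At $Z$ we have $\sigma=1$, so $b=(5/4+d_2-d_1)/(2-d_1-d_2)>1$. By Lemma 5(i), the next value of $y_1$ tends to $(1-b)(1+y_1b)<0$. This contradicts positivity. ∎

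With exact centering, Lemma 2 and the family (15) give the same constant.

**Theorem 5.2.** *Fix $c>0$. If $c<c_0$, then for large $n$ every $\theta\le c/n$ is admissible for the Centered Algorithm. If $c>c_0$, then for large $n$ no $\theta\ge c/n$ is admissible for it.*

**Proof.** Let $c<c_0$, and suppose that a step from a center fails along a sequence with $n\to\infty$ and $n\theta\le c$. Then $|u_l|\ge1$ for some pair $l$. Since $d=0$, we have $H\to0$ by (5). Also $\omega_0\to0$, so $\xi=(1-o(1))U^2$.

Take $i,j$ from Lemma 2(iii), and put $a=|u_i|+\theta$ and $b=|u_j|+\theta$. Then $a\ge|f_i|$ and $b\ge|f_j|$. With $A,B$ as originally defined, Lemma 2 gives

$$c+o(1)\ge A+B\ge(1-o(1))\,U^2\,(1/a+1/b).$$

If $l$ is the pair of $i$ or of $j$, then $U^2\ge(1-o(1))(a^2+b^2)$, and

$$(a^2+b^2)(1/a+1/b)=a\chi(b/a)=b\chi(a/b)\ge c_0\max(a,b)\ge c_0 .$$

Otherwise $U^2\ge(1-o(1))(1+a^2+b^2)$, and

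$$(1+a^2+b^2)(1/a+1/b)\ge\frac{2(1+2ab)}{\sqrt{ab}}\ge4\sqrt2>c_0 .$$

Both cases contradict $c<c_0$.

Now let $c>c_0$, let $\theta$ be small, and put $m=\lfloor c/\theta\rfloor-2$. The minimizer of $\chi$ is the positive root $\sigma_0=0.657\ldots$ of $2\sigma^3+\sigma^2=1$. Consider the center of (15) at $\nu=\nu_K$. It has $T=0$ for $\kappa=0$, and $T>1/2$ for $\kappa=1/m$ by Lemma 5(ii). Hence some $\kappa$ gives $T=\sigma_0/(1+\sigma_0)<1/2$.

At this center $\alpha=c/\chi(\sigma_0)=c/c_0$. Lemma 5(i) gives $d_2^+=\alpha^2+o(1)>1$, so the step fails. Lemma 6 completes the proof. ∎

Theorems 3.1, 5.1 and 5.2 together quantify the effect of centering.

**Corollary 5.3.** *For large $n$, the supremum of the admissible updates for the Centered Algorithm is between $1.44$ and $2.41$ times the corresponding supremum for the Algorithm.*

The same family explains why the neighborhood (11) has a variable width.

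**Proposition 5.4.** *Fix $\tau>0$, and define $r\in(0,1)$ by $4\tau^2=r^4/(1-r^2)$. Let $n\theta\to c>4r-2r^2-2r^3$. For large $n$, some problem (15) has a strictly feasible point of $LCP_\nu$ with $\delta=\tau$ from which the step either loses positivity or gives $\delta^+>\tau$.*

**Proof.** Take $m=n-2$, $\nu=\nu_K$, and the point of Lemma 1 with $y=(1,1-r^2,1,\dots,1)$. It is symmetric and has $\delta=\tau$. As in the preceding proof, choose $\kappa$ so that $T=1/2$. Then $b=(c/2+r^2)/(2-r^2)>r$, and $d_1^+=b^2+o(1)>r^2$. If the new point is positive, its first pair alone makes $\delta^+>\tau$. ∎

The maximum of $4r-2r^2-2r^3$ on $(0,1)$ is $1.262\ldots$, so the proposition applies to every fixed $\tau$ when $c\ge1.27$. For $\tau=1/2$ it applies when $c\ge0.94$. In particular, the pair $\theta=1/(170+n)$, $\tau=1/2$ of [5, Table 1] does not define an invariant neighborhood for large $n$, although this $\theta$ is admissible.

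## 6. Concluding remarks

Under the box assumption (2), the largest admissible fixed update is $(3.6107\ldots+o(1))/n$ with exact centering. Without centering it lies between $(3/2-o(1))/n$ and $5/(2n)$ for large $n$. Dropping exact centering therefore has a real cost in the worst case. That cost is less than the factor of three in Newton systems incurred by taking two centering steps in every iteration.

The proofs in Section 3 use $M$ only through monotonicity and the nonsingularity of (3). They apply equally to the primal-dual formulation of *LP*, provided the step targets $(1-\theta)\mu$. The examples concern fixed updates and do not restrict methods that choose $\theta$ adaptively.

We have not determined the exact constant for the method without centering. Closing the gap between $3/2$ and $5/2$ remains open, as does finding the corresponding constants for $P_*(\kappa)$ problems and for symmetric cones.
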